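# Free-lunch learning after incomplete relearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear network with isotropic forgetting, complete relearning of some associations is more likely than not to improve recall of the others. It is shown that this guarantee survives incomplete relearning exactly when $\kappa\le 1-1/k$, where $k$ is the number of output nodes and $\kappa$ measures how unevenly relearning has progressed. With one output node, any unevenness destroys the guarantee, but the worst-case shortfall in probability has exact order $e^{-1/\kappa}$. The proofs rest on a sharp mean–median inequality for indefinite Gaussian quadratic forms.

*2020 Mathematics Subject Classification.* 92B20, 60E15, 62H11.

*Key words and phrases.* Condition number, isotropy, median, quadratic form, variance-gamma distribution.

## 1. Introduction

Revision of a half-forgotten language is seldom finished. Typically,

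(i) two word lists, $A_1$ and $A_2$, were once known and have both decayed;

(ii) some time is spent on $A_2$ alone;

(iii) the work is broken off, with some parts of $A_2$ better restored than others.

Any resulting improvement on $A_1$ is known as *free-lunch learning* (FLL). Is an improvement still more likely than not when revision is left unfinished?

Hinton and Plaut (1987) observed recovery of unrehearsed associations in simulated networks, and Harvey and Stone (1996) studied recovery caused by training on unrelated associations. Stone and Jupp (2007) and Jupp and Stone (2008, Theorem 1) proved a median theorem for linear networks with one output node: if forgetting is isotropic and $A_2$ is relearned *completely*, then the improvement on $A_1$ has positive median. The inputs can be arbitrary, provided that those of $A_1$ are not all orthogonal to those of $A_2$. That result uses the fact that complete relearning is an orthogonal projection, which a finite amount of gradient descent in general is not.

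This paper determines (i) exactly which linear relearning rules have such a guarantee, and (ii) how badly the guarantee can fail in the one-output model. The main step is a bound on the median of an arbitrary Gaussian quadratic form. It extends a bound for variance-gamma distributions that was conjectured by Gaunt and Merkle (2021) and proved by Gaunt and Ouimet (2026).

Section 2 sets up the model and defines unevenness. Section 3 gives the threshold and the mean–median inequality. Section 4 treats a single output node.

## 2. Incomplete relearning in artificial neural networks

Consider a linear network with $n$ input nodes, $k$ output nodes and an $n\times k$ weight matrix $\mathbf W$. The set $A_i$ consists of an $n_i\times n$ matrix $\mathbf X_i$ of inputs and an $n_i\times k$ matrix $\mathbf D_i$ of desired outputs. The error on $A_i$ is the squared Frobenius norm $\|\mathbf X_i\mathbf W-\mathbf D_i\|^2$. Learning produces $\mathbf W_0$ with $\mathbf X_i\mathbf W_0=\mathbf D_i$ for $i=1,2$, and forgetting changes this to $\mathbf W_1=\mathbf W_0+\mathbf V$.

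Let $L$ be the row space of $\mathbf X_2$. A *linear relearning rule* takes $\mathbf W_1$ to
$$\mathbf W_2=\mathbf W_0+\mathbf M\mathbf V,\qquad \mathbf M=\mathbf R\oplus\mathbf I\quad\text{on } L\oplus L^\perp .$$
The operator $\mathbf R$ on $L$ describes what remains to be relearned, and complete relearning is the case $\mathbf R=\mathbf 0$. Running the gradient flow $\dot{\mathbf W}=-\mathbf X_2^T(\mathbf X_2\mathbf W-\mathbf D_2)$ for time $t$ gives $\mathbf M=\exp(-t\mathbf X_2^T\mathbf X_2)$. Discrete gradient descent, momentum methods and the delta rule applied to one association at a time also have this form. In the last case $\mathbf R$ need not be symmetric.

The amount of FLL is
$$\delta=\|\mathbf X_1\mathbf W_1-\mathbf D_1\|^2-\|\mathbf X_1\mathbf W_2-\mathbf D_1\|^2=\sum_{l=1}^k\mathbf v_l^T\mathbf B\mathbf v_l, \tag{2.1}$$
where $\mathbf v_1,\dots,\mathbf v_k$ are the columns of $\mathbf V$ and
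$$\mathbf B=\mathbf X_1^T\mathbf X_1-\mathbf M^T\mathbf X_1^T\mathbf X_1\mathbf M .$$
FLL is the event $\delta>0$. The standing assumptions are:

(A1) $n_1\ge2$, $n_1+n_2\le n$, and $\mathbf X_2$ has rank $n_2\ge 1$;

(A2) $\mathbf V$ is *isotropic*, i.e. $\mathbf V/\|\mathbf V\|$ is uniform on $S^{nk-1}$;

(A3) $\|\mathbf R\|_{\rm op}<1$.

The matrices $\mathbf X_1,\mathbf X_2,\mathbf R$ are fixed. If they are random and (A2) holds conditionally on them, the results apply conditionally. Call $\mathbf X_1$ *admissible* if $\mathbf X_1\mathbf X_2^T\neq\mathbf 0$; otherwise $\delta$ vanishes identically. Call the rule *safe* if $P(\delta>0)\ge\frac12$ for every admissible $\mathbf X_1$.

Let $\alpha$ be the largest angle between $(\mathbf I-\mathbf R^T)\mathbf y$ and $(\mathbf I+\mathbf R^T)\mathbf y$ over non-zero $\mathbf y\in L$. This is the angle, in the sense of Gustafson (1968), of the operator $\mathbf C=(\mathbf I+\mathbf R^T)(\mathbf I-\mathbf R^T)^{-1}$. Define the *unevenness* of the rule by
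$$\kappa=\frac{1-\cos\alpha}{1+\cos\alpha}.$$
It has the following properties.

(i) $\kappa\le\|\mathbf R\|_{\rm op}^2<1$. This follows from $\|\mathbf y-\mathbf z\|\,\|\mathbf y+\mathbf z\|\le\|\mathbf y\|^2+\|\mathbf z\|^2$ with $\mathbf z=\mathbf R^T\mathbf y$.

(ii) $\kappa=0$ if and only if $\mathbf C$, and hence $\mathbf R$, is a multiple of the identity. This means that all directions in $L$ have been relearned to the same extent.

(iii) If $\mathbf R$ is symmetric and $Q$ is the ratio of the largest to the smallest eigenvalue of $\mathbf C$, then Kantorovich's inequality and its equality case give
$$\cos\alpha=\frac{2\sqrt Q}{1+Q},\qquad \kappa=\left(\frac{\sqrt Q-1}{\sqrt Q+1}\right)^2. \tag{2.2}$$

## 3. The threshold for safe relearning

The first theorem gives the exact worst case for the median amount of FLL. All proofs are in the Appendix.

**Theorem 1.**

(i) *If the entries of $\mathbf V$ are independent $N(0,1)$ variables, then $\mathrm E[\delta]>0$ for every admissible $\mathbf X_1$, and*
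$$\inf_{\mathbf X_1\ \rm admissible}\ \frac{\operatorname{median}(\delta)}{\mathrm E[\delta]}=1-\frac1{k(1-\kappa)} .$$

(ii) *For any isotropic $\mathbf V$, the rule is safe if and only if*
$$\kappa\le1-\frac1k .$$

Neither statement depends on $n$, $n_1$ or $n_2$. For an unsafe rule, the admissible $\mathbf X_1$ with $P(\delta>0)<\frac12$ form a non-empty open set, so requiring continuously distributed inputs does not remove the failure.

**Corollary 1.** *Let $A_2$ be relearned by gradient flow, and let $\nu_-\le\nu_+$ be the extreme eigenvalues of $\mathbf X_2\mathbf X_2^T$.*

(i) *Stopping at time $t>0$ is safe if and only if*
$$\frac{\tanh(t\nu_+/2)}{\tanh(t\nu_-/2)}\le\left(\sqrt k+\sqrt{k-1}\right)^4 .$$

(ii) *Every time $t>0$ is safe if and only if the condition number $\sqrt{\nu_+/\nu_-}$ of $\mathbf X_2$ is at most $(\sqrt k+\sqrt{k-1})^2$.*

(iii) *Let $\mathbf X_2$ have independent $N(0,1)$ entries, and let $n\to\infty$ with $n_2/n\to\rho\in(0,1)$. The probability that every time is safe tends to $1$ if $\rho<1-1/k$, and to $0$ if $\rho>1-1/k$.*

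Thus a network with two output nodes can safely be interrupted at any prescribed time if the condition number of $\mathbf X_2$ is at most $3+2\sqrt2$. Otherwise it passes through a finite initial period in which relearning is more likely to harm than to help some sets $A_1$.

Theorem 1 depends on the following inequality. Every quadratic form in centred Gaussian variables can be written as in (3.1), with its positive and negative eigenvalues paired in any order and padded with zeros.

**Theorem 2.** *Let $g_i,h_i$ be independent $N(0,1)$ variables, let $p_i,q_i\ge0$, and put*
$$Y=\sum_{i=1}^N\left(p_ig_i^2-q_ih_i^2\right). \tag{3.1}$$
*Then, with $x^+=\max(x,0)$,*
$$-\max_i\,(q_i-p_i)^+\ \le\ \mathrm E[Y]-\operatorname{median}(Y)\ \le\ \max_i\,(p_i-q_i)^+ .$$
*For each $N$, neither bound can be multiplied by a constant less than $1$.*

If all the pairs equal $(p,q)$ with $p>q>0$, then $Y$ has a variance-gamma distribution, and the upper bound reads $\operatorname{median}(Y)\ge(N-1)(p-q)$. That case is due to Gaunt and Ouimet (2026). Theorem 1 needs arbitrary pairs, with differences of both signs.

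## 4. A single output node

Now let $k=1$, as in Jupp and Stone (2008). By Theorem 1, only the rules with $\kappa=0$ are safe. The extent of the failure is measured by the *shortfall*
$$\Delta=\frac12-\inf_{\mathbf X_1\ \rm admissible}P(\delta>0).$$

The benchmark $\frac12$ cannot be raised even for complete relearning. Suppose that $\mathbf R=\mathbf 0$ and that $\mathbf X_1$ has one non-zero row, with components $\mathbf y\in L$ and $\mathbf z\in L^\perp$. Then $\delta$ is a product of two linear forms in $\mathbf v_1$, and $P(\delta<0)=\pi^{-1}\arctan(2\|\mathbf z\|/\|\mathbf y\|)$. In particular, the bound $4/n_2$ in Theorem 3(i) of Jupp and Stone (2008) does not hold without further assumptions on $\mathbf X_1$. It is not used here.

**Theorem 3.** *Let $k=1$ and $0<\kappa\le\frac12$. Then*
$$e^{-2}\,e^{-1/\kappa}\ \le\ \Delta\ \le\ \tfrac12\,e^{-1/\kappa}.$$
*The lower bound holds for all $\kappa\in(0,1)$.*

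Since $\Delta\le\frac12$, the order $e^{-1/\kappa}$ is correct throughout $0<\kappa<1$. The two constants are not claimed to be optimal.

**Corollary 2.** *For gradient flow with $k=1$ and $\nu_-<\nu_+$, the shortfall is positive at every time $t>0$, and*
$$\log\Delta\sim-4e^{2t\nu_-},\qquad t\to\infty .$$

Thus, with one output node, the median theorem fails at every finite time, but by an amount that decays doubly exponentially. A second output node makes the failure disappear after a finite time.

## Appendix: Proofs of theorems

Three published results are used in the main arguments.

- *Lidskii's inequality* (Bhatia, 1997, Chapter III). The $\ell^1$ distance between the ordered eigenvalues of two symmetric matrices is at most the trace norm $\|\cdot\|_1$ of their difference.
- *Yamazato's theorem* (1978). Self-decomposable distributions are unimodal. In particular, every real linear combination of independent $\chi^2$ variables is unimodal.
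- *Khinchine's theorem* (Feller, 1971, §V.9). A distribution that is unimodal about $a$ is that of $a+\zeta Z$, where $\zeta$ is uniform on $(0,1)$ and independent of $Z$.

The sign of $\delta$ depends only on $\mathbf V/\|\mathbf V\|$, so $\mathbf V$ is taken to be standard Gaussian. The letters $g,h$, with or without subscripts, denote independent $N(0,1)$ variables, and $\Psi(x)=P(g\le x)-\frac12$. A non-zero form (3.1) has no atoms and has a unique median.

For such a form, put $s_i=p_i-q_i$ and $\mu=\mathrm E[Y]=\sum s_i$. The matrix
$$\begin{pmatrix}s_i&\sqrt{p_iq_i}\\ \sqrt{p_iq_i}&0\end{pmatrix}$$
has eigenvalues $p_i$ and $-q_i$. Hence
$$Y\overset{d}{=}\sum_i s_ig_i^2+2\Big(\sum_i p_iq_ig_i^2\Big)^{1/2}h. \tag{A.1}$$

**Lemma 1.** (i) *Let $\mathbf X_1$ be admissible. Let $p_1\ge\dots\ge p_n$ be the positive eigenvalues of $\mathbf B$, and $q_1\ge\dots\ge q_n$ the moduli of its negative eigenvalues, both padded with zeros. Put $s_+=\sum s_i^+$ and $s_-=\sum(-s_i)^+$. Then $s_+>0$ and $s_-\le\kappa s_+$.*

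(ii) *For every $q>0$ there is a sequence of admissible $\mathbf X_1$ along which $\mathbf B$ converges to a matrix with eigenvalues $1+q,-q,-\kappa,0,\dots,0$.*

*Proof.* (i). With respect to $L\oplus L^\perp$, the lower right block of $\mathbf B$ is zero. The upper left block is
$$\mathbf B_0=\sum_{j=1}^{n_1}\tfrac12(\mathbf a_j\mathbf b_j^T+\mathbf b_j\mathbf a_j^T),\qquad \mathbf a_j=(\mathbf I-\mathbf R^T)\mathbf y_j,\quad \mathbf b_j=(\mathbf I+\mathbf R^T)\mathbf y_j,$$
where $\mathbf y_j$ is the component in $L$ of the $j$th input of $A_1$. Apart from zeros, the $j$th summand has eigenvalues $\frac12(\mathbf a_j^T\mathbf b_j\pm\|\mathbf a_j\|\|\mathbf b_j\|)$. Its trace is therefore at least $\cos\alpha$ times its trace norm. Some $\mathbf y_j$ is non-zero, so $\operatorname{tr}\mathbf B_0>0$, and
$$s_+-s_-=\operatorname{tr}\mathbf B_0\ge\|\mathbf B_0\|_1\cos\alpha .$$

Put $\mathbf J=\mathbf I\oplus(-\mathbf I)$. Then $\mathbf B-(-\mathbf{JBJ})=2\mathbf B_0\oplus\mathbf 0$. After $n$ zero rows and columns are appended to each, $\mathbf B$ and $-\mathbf{JBJ}$ have ordered eigenvalues
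$$(p_1,\dots,p_n,-q_n,\dots,-q_1)\quad\text{and}\quad(q_1,\dots,q_n,-p_n,\dots,-p_1).$$
Lidskii's inequality gives $s_++s_-\le\|\mathbf B_0\|_1$. Therefore $s_+-s_-\ge(s_++s_-)\cos\alpha$, which is $s_-\le\kappa s_+$.

(ii). As the first input take a vector $\mathbf y\in L$ that attains the angle $\alpha$, scaled so that its contribution to $\mathbf B$ has eigenvalues $1$ and $-\kappa$, the rest being zero. Let $\mathbf e\in L$ be a unit eigenvector for the eigenvalue $1$, and let $\mathbf e_0\in L^\perp$ be a unit vector. As the second input take
$$\eta(\mathbf I-\mathbf R^T)^{-1}\mathbf e+\eta^{-1}\sqrt{q(1+q)}\,\mathbf e_0,$$
and let any further inputs be zero. As $\eta\to0$, the contribution of the second input tends to $\sqrt{q(1+q)}(\mathbf e\mathbf e_0^T+\mathbf e_0\mathbf e^T)$. The limit of $\mathbf B$ has the stated eigenvalues. □

The next lemma is the main step in both Theorems 2 and 3. Differentiation with respect to the eigenvalues was used for extremal probabilities of non-negative forms by Székely and Bakirov (2003).

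Fix $N$ and $\beta\in[\frac12,1)$. For $\sigma>0$, let $m=m(p,q,\sigma)$ be the $\beta$-quantile of $Y+\sigma g_0$. Let $\mathcal C$ be either of the sets
$$\mathcal C_\infty=\{(p,q)\in[0,\infty)^{2N}:\max_i s_i\le1\},\qquad \mathcal C_1=\Big\{(p,q)\in[0,\infty)^{2N}:\sum_i s_i^+\le1\Big\}.$$

**Lemma 2.** *Let $c>0$, and suppose that $P(Y\le\mu-c)>\beta$ at some point of $\mathcal C$. Then there are $(p,q)\in\mathcal C$, $\sigma>0$ and $\omega_1,\dots,\omega_N\ge0$ such that*

(a) *all $s_i\ge0$, and $\mu-m>c$;*

(b) *$\sum\omega_i\le1$ and $\sum s_i\omega_i>c$;*

(c) *$\omega_i>0$ only if $q_i>0$;*

(d) *if $\mathcal C=\mathcal C_1$, then $\omega_i$ is the same for all $i$ with $s_i>0$.*

*Proof. Step 1: a penalised maximum.* At the given point, $\mu-m>c$ for some small $\sigma=\sigma_0>0$. Put
$$S=\sum_i(p_i^2+q_i^2),\qquad J_\varepsilon=\mu-m-\varepsilon S\quad\text{on }\mathcal C\times[\sigma_0,\infty).$$
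Take $\varepsilon>0$ small enough that $J^*_\varepsilon=\sup J_\varepsilon>c$. The supremum is attained if the closed set $\{J_\varepsilon\ge c\}$ is bounded.

On this set put $d=\mu-m\ge c$ and $T=Y-m$. Then $\mathrm E[T]=d$, $\operatorname{var}(T)=2S$ and $\mathrm E[\Psi(T/\sigma)]=\frac12-\beta\le0$. Since $\Psi$ is odd, increasing, and concave on $[0,\infty)$,
$$\Psi(t/\sigma)\ge\Psi(d/\sigma)\,(1-2|t-d|/d)\qquad\text{for all real }t.$$
Taking expectations gives $d\le2\mathrm E|T-d|\le2\sqrt{2S}$. As $\varepsilon S\le d$, both $S$ and $d$ are bounded, and $S>0$. Next, $\sqrt{2\pi}\,\Psi(u)\ge u-|u|^3/6$ gives $6c\sigma^2\le\mathrm E|T|^3$. So $\sigma$ is bounded too. From now on, all quantities refer to a maximiser of $J_\varepsilon$.

*Step 2: identities.* Let $F$ and $f>0$ be the distribution function and smooth density of $Y+\sigma g_0$. Let $\lambda_1,\dots,\lambda_{2N}$ list the numbers $p_i$ and $-q_i$. Put $f_\lambda(x)=\mathrm E[f(x-\lambda\chi_2^2)]$. The characteristic function $e^{-\sigma^2t^2/2}\prod_j(1-2\mathrm i\lambda_jt)^{-1/2}$ shows that
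$$\frac{\partial F}{\partial\lambda_j}=-f_{\lambda_j},\qquad\frac{\partial F}{\partial\sigma}=\sigma f',\qquad 2\lambda f_\lambda'=f-f_\lambda. \tag{A.2}$$
The value $F(x)$ is unchanged when $x$, $\sigma$ and all the $\lambda_j$ are scaled together. Therefore
$$xf(x)+\sigma^2f'(x)=\sum_j\lambda_jf_{\lambda_j}(x). \tag{A.3}$$
Differentiating and using (A.2) gives
$$f(x)+xf'(x)+\sigma^2f''(x)=\tfrac12\sum_j\{f(x)-f_{\lambda_j}(x)\}. \tag{A.4}$$

Let $a$ be any mode of $Y$, and write $Y\overset d=a+\zeta Z$. Here $Z\ne0$ almost surely, since $Y$ has no atoms. With $\varphi$ the $N(0,\sigma^2)$ density, $f'(x)=\mathrm E[\{\varphi(x-a)-\varphi(x-a-Z)\}/Z]$. Hence
$$\sigma^2f''(x)+(x-a)f'(x)=-\mathrm E[\varphi(x-a-Z)]<0. \tag{A.5}$$
In other words, $e^{(x-a)^2/(2\sigma^2)}f'(x)$ is strictly decreasing.

*Step 3: first-order conditions.* Put
$$\psi(\lambda)=1-f_\lambda(m)/f(m)-2\varepsilon\lambda,$$
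so that $\psi(0)=0$. By (A.2),
$$\frac{\partial J_\varepsilon}{\partial p_i}=\psi(p_i),\qquad\frac{\partial J_\varepsilon}{\partial q_i}=-\psi(-q_i),\qquad\frac{\partial J_\varepsilon}{\partial\sigma}=\frac{\sigma f'(m)}{f(m)}.$$
Increasing $\sigma$ is feasible, so $f'(m)\le0$. By (A.5), $f$ is strictly decreasing on $[m,\infty)$. Consequently $\psi(\lambda)>0$ for all $\lambda<0$.

If $q_i>p_i$, a small decrease in $q_i$ would be feasible and would increase $J_\varepsilon$. Thus all $s_i\ge0$, and (a) holds. Define $\omega_i=\psi(-q_i)\ge0$, so that (c) holds.

Next, $\psi(p_i)=\omega_i$ for every $i$. There are three cases.

- If $q_i>0$, then $p_i$ and $q_i$ can be moved together in either direction.
- If $q_i=0<p_i$, increasing both gives $\psi(p_i)\le0$, while decreasing $p_i$ gives $\psi(p_i)\ge0$.
- If $p_i=q_i=0$, both sides are zero.

In $\mathcal C_1$, if $s_i,s_j>0$, a small amount can be transferred in either direction between $p_i$ and $p_j$. This gives (d).

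*Step 4: the two sums.* By (A.1), $Y$ is a mixture of normal distributions, possibly degenerate, with non-negative means. Hence $m\ge0$. Also, the distribution function of $Y$ is convex on $(-\infty,0)$, so the mode $a$ can be chosen non-negative. Then (A.5) gives $mf'(m)+\sigma^2f''(m)\le af'(m)\le0$. By (A.4),
$$\sum_i\omega_i=\tfrac12\sum_j\psi(\lambda_j)=1+\frac{mf'(m)+\sigma^2f''(m)}{f(m)}-\varepsilon\mu\le1 .$$
By (A.3),
$$\sum_is_i\omega_i=\sum_j\lambda_j\psi(\lambda_j)=\mu-m-\frac{\sigma^2f'(m)}{f(m)}-2\varepsilon S\ \ge\ J_\varepsilon^*-\varepsilon S .$$
Since $m\ge0$, one has $J_\varepsilon^*\le\mu\le N$. So $J^*_\varepsilon$ increases to a finite limit greater than $c$ as $\varepsilon\downarrow0$. Evaluating $J_{\varepsilon/2}$ at the maximiser of $J_\varepsilon$ gives
$$\varepsilon S/2\le J^*_{\varepsilon/2}-J^*_\varepsilon\to0.$$
Thus (b) holds for small $\varepsilon$. □

**Lemma 3.** *Let $U,U',U''$ be independent $\chi^2_k$ variables, let $0\le\kappa<1$, and put*
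$$Y_q^*=(1+q)U-qU'-\kappa U''.$$
*If $x>k(1-\kappa)-1$, then $P(Y^*_q>x)<\frac12$ for all large $q$.*

*Proof.* Put $\varepsilon=1/(2\sqrt{q(1+q)})$ and $T=\kappa U''+x$, so that $\mathrm E[T]>k-1$. By (A.1),
$$P(Y_q^*>x)-\tfrac12=\mathrm E\big[\Psi\big(\varepsilon(U-T)/\sqrt U\big)\big]. \tag{A.6}$$
If $k\ge2$, then $\mathrm E[U^{1/2}]=(k-1)\mathrm E[U^{-1/2}]<\infty$. By dominated convergence, (A.6) divided by $\varepsilon$ tends to
$$(2\pi)^{-1/2}\,\mathrm E[U^{-1/2}]\,(k-1-\mathrm E[T])<0.$$

If $k=1$, then (A.6) equals $-\mathrm E[\Psi(\varepsilon T/|g|)]+O(\varepsilon)$, because $\Psi$ is Lipschitz. The product $gh$ has density $K_0(|y|)/\pi$, where the modified Bessel function $K_0$ satisfies $K_0(y)=\log^+(1/y)+O(1)$ on $(0,\infty)$. Hence, uniformly in $y\ne0$,
$$\mathrm E[\Psi(y/|g|)]=P(gh\le y)-\tfrac12=\frac y\pi\{\log^+(1/|y|)+O(1)\}.$$
Since $T\log|T|$ is integrable, (A.6) equals $-\pi^{-1}\mathrm E[T]\,\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. This is negative for small $\varepsilon$. □

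*Proof of Theorem 2.* Suppose that $\max s_i\le1$ and $\operatorname{median}(Y)<\mu-1$. Then $P(Y\le\mu-1)>\frac12$. Lemma 2 with $\mathcal C_\infty$, $\beta=\frac12$ and $c=1$ produces a point at which
$$1<\sum s_i\omega_i\le\sum\omega_i\le1,$$
a contradiction. By scaling, $\mu-\operatorname{median}(Y)\le s$ whenever $s>0$ and $s\ge\max s_i$. This gives the upper bound. Lemma 3 with $k=N$ and $\kappa=0$ shows that its constant is sharp. The statements about the lower bound follow on replacing $Y$ by $-Y$. □

*Proof of Theorem 1.* (i). By (2.1), $\delta$ has the form (3.1), with each pair from Lemma 1(i) repeated $k$ times. Hence
$$\mathrm E[\delta]=k(s_+-s_-)\ge k(1-\kappa)s_+>0.$$
Repetition does not change $\max s_i^+$, so Theorem 2 gives
$$\operatorname{median}(\delta)\ge\mathrm E[\delta]-s_+\ge\Big(1-\frac1{k(1-\kappa)}\Big)\mathrm E[\delta].$$

Conversely, let $x>k(1-\kappa)-1$, and choose $q$ by Lemma 3. Along the sequence in Lemma 1(ii), $\delta$ converges in distribution to $Y_q^*$, and $\mathrm E[\delta]\to k(1-\kappa)$. Eventually $\operatorname{median}(\delta)\le x$. So the infimum is at most $x/\{k(1-\kappa)\}$, and it remains to let $x\downarrow k(1-\kappa)-1$.

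(ii). The rule is safe exactly when the infimum in (i) is non-negative. □

*Proof of Theorem 3. Lower bound.* Let $0<\kappa<1$, and put $\eta=\pi e^{-2-1/\kappa}$ and $r=\eta/\kappa$. Then $r/\kappa\le4\pi e^{-4}<\frac14$. Define $q>0$ by $r=1/(1+2q)$. By Lemma 1(ii), it suffices to prove that
$$P_0=P\big((1+q)g_1^2-qg_2^2>\kappa g_3^2\big)\le\tfrac12-\eta/\pi .$$

Let $\theta$ be twice the polar angle of $(g_1,g_2)$. The event in question is
$$2\eta g_3^2<(r+\cos\theta)(g_1^2+g_2^2).$$
The height of a uniform point on $S^2$ is uniform on $[-1,1]$ and independent of its longitude. Put $\theta_0=\pi/2+\arcsin r$. Since $0\le r+\cos\theta\le\theta_0-\theta$ on $[0,\theta_0]$,
$$\begin{aligned}\pi P_0&=\int_0^{\theta_0}\sqrt{\frac{r+\cos\theta}{r+\cos\theta+2\eta}}\,d\theta\le\int_0^{\theta_0}\sqrt{\frac z{z+2\eta}}\,dz\\
&=\sqrt{\theta_0(\theta_0+2\eta)}-2\eta\operatorname{arsinh}\sqrt{\theta_0/(2\eta)}\\
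&\le\theta_0+\eta-\eta\log(2\theta_0/\eta)\\
&=\frac\pi2-\eta+(\arcsin r-r)-\kappa r\log(2\theta_0/\pi).\end{aligned}$$
As $r<\kappa/4<\frac14$, one has $\log(2\theta_0/\pi)\ge\log(1+2r/\pi)\ge r/2$ and $\arcsin r-r\le r^3\le\kappa r^2/2$. Therefore $\pi P_0\le\pi/2-\eta$.

*Upper bound. Step 1: reduction to one asymmetric pair.* Let $0<\kappa\le\frac12$, $\beta=\frac12+\frac12e^{-1/\kappa}$ and $c=1-\kappa$. Suppose that $P(\delta\le0)>\beta$ for some admissible $\mathbf X_1$, scaled so that $s_+=1$. Lemma 1(i) gives $\mu\ge c$, so Lemma 2 applies with $\mathcal C_1$.

At the point which it produces, the common value of $\omega_i$ in (d) exceeds $c\ge\frac12$, by (b). Since $\sum\omega_i\le1$, exactly one $s_i$ is positive, say $s_1$, and $q_1>0$ by (c). Moreover, $m<s_1-c\le\kappa s_1$. Dividing by $s_1$ gives
$$P(Y_1+\xi\le\kappa)>\beta,\qquad Y_1=(1+q)g^2-qh^2, \tag{A.7}$$
where $q=q_1/s_1>0$, and $\xi$ is symmetric and independent of $Y_1$.

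*Step 2: removal of $\xi$.* Let $F_1$ be the distribution function of $Y_1$. Its variance-gamma density is
$$f_1(y)\propto e^{by}K_0(a|y|),\qquad b=\frac1{4q(1+q)},\quad a=(1+2q)b$$
(see Gaunt and Merkle, 2021). The formula $K_0(x)=\int_0^\infty e^{-x\cosh t}\,dt$ shows that $f_1$ decreases on $(0,\infty)$ and that $K_0$ is log-convex.

Put $G(u)=F_1(\kappa+u)+F_1(\kappa-u)$ for $u\ge0$. Then $G'<0$ on $(0,\kappa)$. On $(\kappa,\infty)$ the ratio
$$\frac{f_1(\kappa+u)}{f_1(\kappa-u)}=e^{2bu}\,\frac{K_0(a(u+\kappa))}{K_0(a(u-\kappa))}$$
is increasing. So $G'$ changes sign at most once, from negative to positive, and $G\le\max\{2F_1(\kappa),1\}$. The probability in (A.7) equals $\frac12\mathrm E[G(|\xi|)]$. It follows that
$$F_1(\kappa)>\beta. \tag{A.8}$$

*Step 3: a bound on $F_1(\kappa)$.* Put $T=\kappa/|g|-|g|$. By (A.1), $F_1(\kappa)=P(2\sqrt{q(1+q)}\,h\le T)$. A centred normal distribution is a mixture of uniform distributions on intervals $[-u,u]$. Hence $F_1(\kappa)\le\frac12+\frac12\sup_{u>0}I(u)$, where
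$$I(u)=\frac1u\int_0^uH(t)\,dt,\qquad H(t)=P(T>t)-P(T<-t).$$
With $\Theta(u)=\mathrm E[T\,1_{\{|T|<u\}}]$, integration by parts gives
$$u^2I'(u)=u\{H(u)-I(u)\}=-\Theta(u).$$

Write $|g|=\sqrt\kappa\,e^{-w}$, so that $T=2\sqrt\kappa\sinh w$. The ratio of the density of $T$ at $2\sqrt\kappa\sinh w$ to its density at the opposite point is $\exp(\kappa\sinh2w-2w)$. As $w$ increases from $0$, this ratio is first below $1$ and then above $1$. Thus $\Theta$ first decreases from $0$ and then increases.

Put $x_0=\frac54e^{-1/\kappa}$, $x_1=\kappa/x_0$ and $u_0=x_1-x_0>0$. Then $|T|<u_0$ exactly when $x_0<|g|<x_1$, so
$$\sqrt{\pi/2}\;\Theta(u_0)=\kappa\int_{x_0}^{x_1}e^{-x^2/2}\,\frac{dx}x-e^{-x_0^2/2}+e^{-x_1^2/2}.$$
For $z>0$ one has $1-z\le e^{-z}\le z^{-2}$ and $\int_z^\infty e^{-t}t^{-1}dt\le-\gamma-\log z+z$, where $\gamma$ is Euler's constant. These give
$$\frac{\sqrt{\pi/2}}\kappa\,\Theta(u_0)\le\left(\frac{\log2-\gamma}2-\log\frac54\right)+\left(\frac{x_0^2}4+\frac{x_0^2}{2\kappa}+\frac{4x_0^4}{\kappa^5}\right).$$
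The first bracket is less than $-0.16$. The second increases with $\kappa$ on $(0,\frac12]$ and is less than $0.15$ at $\kappa=\frac12$. So $\Theta(u_0)<0$. It follows that $\Theta<0$ on $(0,u_0]$, and $I$ increases there.

Since $I(u)\to0$ as $u\to\infty$, a positive supremum of $I$ is attained at a critical point $u\ge u_0$. At such a point,
$$I(u)=H(u)\le P(|g|<x_0)\le\sqrt{2/\pi}\;x_0<e^{-1/\kappa}.$$
Hence $F_1(\kappa)\le\beta$, contradicting (A.8). □

*Proof of Corollaries 1 and 2.* For gradient flow, $\mathbf C$ has eigenvalues $\coth(t\nu/2)$, where $\nu$ runs through the eigenvalues of $\mathbf X_2\mathbf X_2^T$. So
$$Q=\frac{\tanh(t\nu_+/2)}{\tanh(t\nu_-/2)}.$$
By (2.2), $\kappa\le1-1/k$ is equivalent to
$$\sqrt Q\le\frac{1+\sqrt{1-1/k}}{1-\sqrt{1-1/k}}=\left(\sqrt k+\sqrt{k-1}\right)^2 .$$
This proves Corollary 1(i). Part (ii) follows because $Q\to\nu_+/\nu_-$ as $t\downarrow0$, and
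$$\frac{d}{dt}\log Q=\frac{\nu_+}{\sinh t\nu_+}-\frac{\nu_-}{\sinh t\nu_-}\le0 .$$
In (iii), the condition number of $\mathbf X_2$ converges in probability to $(1+\sqrt\rho)/(1-\sqrt\rho)$ (Bai and Yin, 1993), so (ii) applies.

Finally, if $\nu_-<\nu_+$, then $\kappa>0$ for all $t>0$. As $t\to\infty$, $Q-1\sim2e^{-t\nu_-}$, and so $\kappa\sim\frac14e^{-2t\nu_-}$. Corollary 2 now follows from Theorem 3. □
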